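\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cell}{\mathcal{C}}
\newcommand{\Md}{\mathcal{M}(\R^d)}
\newcommand{\g}{\gamma}
\newcommand{\G}{\Gamma}
\newcommand{\La}{\Lambda}
\newcommand{\vp}{\varepsilon}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Card}{Card}

\begin{document}

\begin{frontmatter}

\title{A liquid-gas phase transition for Ord's Gibbs Voronoi tessellation.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ord's process is the Gibbs Voronoi tessellation in which each cell pays an energy depending on its volume. We consider any non-zero, bounded, non-decreasing energy which vanishes on small cells, for instance a fixed penalty for each cell whose volume exceeds a threshold. In every dimension $d\ge2$, a first order phase transition is proved for strong interactions. At a critical activity, a sparse and a dense stationary tessellation coexist and the pressure is not differentiable, whereas the Gibbs measure is unique at large activity. On a periodic window of side $n$, the transition takes place in an interval of activities of length $O(n^{-d})$, in which the Birth-Death-Move algorithm can need a time exponential in $n$. The proof uses no symmetry between the phases and no cluster expansion. It rests on Shearer's entropy inequality, which determines the partition function of a region of arbitrary shape up to a surface term.
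\end{abstract}

\end{frontmatter}

\section{Introduction}

The cells of a tissue or of a foam have preferred sizes, and the energies proposed for such structures usually contain a term depending on the volume of each cell (see \cite{FRAEJ} for epithelia). The simplest random tessellation of this kind was suggested by Ord in 1977, in the discussion of \cite{Ripley}. Its density with respect to a Poisson process is a product, over the Voronoi cells, of a function of their volumes. It is a basic example of the nearest neighbour Markov processes of Baddeley and M{\o}ller \cite{BM}. General existence results for such processes in the whole space are given in \cite{BBD1} and \cite{DDG}.

Dereudre and Lavancier \cite{DL} developed simulation and estimation methods for these tessellations. They single out the version of Ord's process which forbids large cells as a natural example of a non-hereditary interaction. They also point out that neither uniqueness nor phase transition was known for their class of Gibbs measures. Phase transitions have been obtained for particles which carry a colour and interact along the Delaunay graph (\cite{BBD2}, \cite{AE1}, \cite{AE2}, \cite{AH}). There the phases are exchanged by permuting the colours, so the uncoloured tessellation has the same law in all of them. We do not know of an earlier proof of a phase transition for an unmarked Voronoi or Delaunay model with finite energies.

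In this article we prove that Ord's process has a liquid-gas transition when large cells are strongly penalized. We also prove uniqueness at large activity, so both behaviours occur in the same model.

Let us compare with other results in the continuum. The transition of the Widom-Rowlinson model rests on a hidden symmetry \cite{Ruelle}. The models of \cite{LMP} and \cite{HJLP} are close to a mean field limit, and specially constructed pair potentials with a singular free energy are given in \cite{OAI}. The closest work is that of Dereudre and Renaud-Chan (\cite{DR1}, \cite{DR2}). They adapt the Pirogov-Sinai theory (\cite{PS}, \cite{Z}, \cite{BKL}) to finite range interactions which saturate at high density, under a Peierls condition: an interface between occupied and empty tiles costs an energy proportional to its size. Ord's interaction has infinite range, and it violates this condition at every scale. Indeed, a hole of any size can be covered by long thin cells which pay nothing. Moreover, the transition occurs at an activity of order one, where we have no expansion for the dense phase and no information on its correlations.

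We keep the contours of the Pirogov-Sinai theory, and the distinction between small and large contours from \cite{Z}, but we replace the expansions by three arguments. First, a construction of droplets shows that two samples of the same phase can be glued at a price much lower than the cost of an interface. Second, Shearer's inequality \cite{CGFS} bounds from below the partition function of any region. It is known to give such shape-free bounds for the entropy \cite{DFR}. Applied to the complement of the region and combined with gluing, it also gives an upper bound. Third, these estimates hold for the gas at one activity and for the liquid at another, and we show directly that the two activities nearly coincide.

Section \ref{model} defines the model and Section \ref{results} states the results. The estimates on partition functions are established in Section \ref{surface}, and the transition on a finite window is deduced in Section \ref{contours}. The appendix deals with the passage to the whole space, with uniqueness and with the simulation algorithm.

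\section{The Ord tessellation model.}\label{model}

\subsection{Point configurations and Voronoi cells.}

Throughout, $d\ge2$, $|\La|$ is the volume of $\La$ and $B(x,u)$ is the closed ball with centre $x$ and radius $u$. Let $\Md$ be the set of locally finite subsets of $\R^d$ which meet every open half-space. We write $\g_\La=\g\cap\La$ and $N_\La=\Card(\g_\La)$. For any set $\g\subset\R^d$, the Voronoi cell of $x\in\g$ is
$$\cell(x,\g)=\{y\in\R^d:\ |y-x|\le|y-x'|\text{ for all }x'\in\g\}.$$
It is convex, and it shrinks when points are added to $\g$.

Let $\pi^z_\La$ be the Poisson process with intensity $z$ on a bounded Borel set $\La$. We mostly use the measure $\mu^z_\La=e^{z|\La|}\pi^z_\La$. It gives mass one to the empty configuration, it factorizes over disjoint sets, and $\mu_\La^{ze^t}=e^{tN_\La}\mu^z_\La$.

\subsection{Random Voronoi tessellations with interaction.}

A cell with volume $v$ has energy $\theta V(v)$, where $\theta\ge0$ and $V$ satisfies the following assumptions.
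\begin{itemize}
\item[{\bf H1}] $V:[0,+\infty]\to[0,1]$ is non-decreasing.
\item[{\bf H2}] There is $a>0$ such that $V=0$ on $[0,a]$.
\item[{\bf H3}] $\inf_{v>1}V(v)>0$.
\end{itemize}
After a change of units, this covers every bounded non-decreasing function on $[0,+\infty)$ which vanishes near $0$ and is not identically zero. We call a cell \emph{large} if its volume exceeds $1$. The reference example is the threshold model $V(v)=\mathbf 1_{\{v>1\}}$, where each large cell has weight $e^{-\theta}$. For $\theta=+\infty$, it is the non-hereditary model mentioned in the introduction.

For $\g\in\Md$ and $\La$ bounded, put
$$E_\La(\g)=\sum_{x\in\g_\La}V(|\cell(x,\g)|)+\sum_{x\in\g_{\La^c}}\Big(V(|\cell(x,\g)|)-V(|\cell(x,\g_{\La^c})|)\Big).$$
The balls which meet $\La$ and have no point of $\g_{\La^c}$ in their interior have bounded radii, since otherwise some half-space would be empty. So only finitely many terms are non-zero. Up to a function of $\g_{\La^c}$, $\theta E_\La$ is the Voronoi energy of \cite{DL} with $V_1=\theta V(|\cdot|)$ and $V_2=0$.

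\begin{definition}
A probability measure $P$ on $\Md$ is a Gibbs measure with activity $z$ if, for every bounded Borel set $\La$, the law of $\g_\La$ given $\g_{\La^c}$ is proportional to $e^{-\theta E_\La(\g)}\mu^z_\La(d\g_\La)$.
\end{definition}

Since $E_\La\le N_\La$, with equality if $\g_\La=\emptyset$, every Gibbs measure satisfies
\begin{equation}\label{void}
P(\g_\La=\emptyset)\le\exp(-ze^{-\theta}|\La|).
\end{equation}
For a stationary $P$, we denote by $\rho(P)$ its intensity and by $\varphi(P)$ the probability that the origin lies in a cell of volume at most $1$. By Campbell's formula, $\varphi(P)\le\rho(P)$.

\subsection{Tessellations on a finite window.}

As in \cite{DL}, we use periodic boundary conditions. Let $\T=\R^d/n\mathbb Z^d$. Subsets of $\T$ are identified with periodic subsets of $\R^d$, and cells are computed in $\R^d$. For a finite $\g\subset\T$, let $H(\g)=\sum_{x\in\g}V(|\cell(x,\g)|)$, and set
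$$\bar P^z_n=\frac{e^{-\theta H}}{Z_n(z)}\,\mu^z_\T,\qquad Z_n(z)=\int e^{-\theta H}d\mu^z_\T,\qquad p_n(z)=\frac{\log Z_n(z)}{n^d}.$$
The measure $\bar P_n^z$ is stationary, and it satisfies (\ref{void}) for $\La\subset\T$. We have $0\le p_n(z)\le z$ and $zp_n'(z)=\rho(\bar P^z_n)$, and $p_n$ is convex in $\log z$. The \emph{pressure} $p=\lim_n p_n$ exists, as we check in the appendix.

\section{Phase transition}\label{results}

Assumptions {\bf H1}-{\bf H3} are always in force. Below, $z_0$ is a constant depending only on $d$ and $a$.

\subsection{In the whole space}

\begin{theorem}\label{main}
Let $0<\delta<1/2$. For every sufficiently large $\theta$, there is $z_c\in[1/4,z_0]$ with the following properties.
\begin{itemize}
\item[(i)] At activity $z_c$ there are two Gibbs measures $P^-$ and $P^+$, invariant under all Euclidean motions, such that
$$\varphi(P^-)\le\rho(P^-)\le\delta,\qquad 1-\delta\le\varphi(P^+)\le\rho(P^+)<+\infty.$$
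\item[(ii)] The one-sided derivatives of the pressure satisfy $z_c\,p'(z_c-)\le\delta$ and $z_c\,p'(z_c+)\ge1-\delta$.
\item[(iii)] Every stationary Gibbs measure $P$ with activity $z$ and finite intensity satisfies $\rho(P)\le\delta$ if $z<z_c$, and $\rho(P)\ge1-\delta$ if $z>z_c$.
\end{itemize}
\end{theorem}

\begin{proposition}\label{unique}
For all $z>0$ and $\theta\ge0$ there is a stationary Gibbs measure with finite intensity. There is $C_0=C_0(d,a)$ such that it is the only Gibbs measure when $z\ge C_0e^\theta$.
\end{proposition}

\subsection{On a finite window}

Theorem \ref{main} follows from the next result. The width $n^{-d}$ is the one known for lattice models in the Pirogov-Sinai regime \cite{BK}.

\begin{theorem}\label{window}
Let $0<\delta<1/2$. There is $K=K(d,V,\delta)$ such that, for every sufficiently large $\theta$ and every $n\ge n_0(\theta)$, one can find activities $z_n^-<z_n^+$ with $z_n^-\in[1/4,z_0]$ and
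$$\rho\big(\bar P_n^{z_n^-}\big)\le\delta,\qquad \varphi\big(\bar P_n^{z_n^+}\big)\ge1-\delta,\qquad \log\frac{z_n^+}{z_n^-}\le\frac{3K}{n^d}.$$
\end{theorem}

The transition also affects the simulation algorithm of \cite{DL}, whatever its proposal distributions.

\begin{theorem}\label{slow}
In the setting of Theorem \ref{window}, there is $c_\theta>0$ such that, for large $n$, some $z\in[z_n^-,z_n^+]$ has the following property. There is an initial law with density at most $3$ with respect to $\bar P^z_n$ from which every Markov chain preserving $\bar P_n^z$, and adding, removing or moving at most one point per step, stays at total variation distance at least $1/4$ from $\bar P^z_n$ for $e^{c_\theta n}$ steps.
\end{theorem}

\begin{remark}
The values of $\theta$ required by the proof are very large. We do not describe all the Gibbs measures at $z_c$, and we do not address the breakdown of Euclidean symmetry.
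\end{remark}

\section{Partition functions up to a surface term}\label{surface}

\subsection{Two elementary tools}

Fix $\eta>0$ with $|B(0,\eta)|=a$. By convexity, a cell $\cell(x,\g)$ is enclosed by any sphere around $x$ whose points are all strictly closer to $\g$ than to $x$. We say that $x\in\g$ is \emph{buried} if every point of $B(x,\eta)$ is at distance less than $\eta$ from $\g$. Its cell then lies in $B(x,\eta)$ and has zero energy.

For $x\in\g_U$, the \emph{truncated cell} is $\cell_U(x,\g)=\cell(x,\g\cup U^c)$. It depends only on $\g_U$ and is contained in $\cell(x,\g)$. We put
$$H_U(\g)=\sum_{x\in\g_U}V(|\cell_U(x,\g)|).$$
We say that $\g$ is \emph{$h$-dense along} a set $\Sigma$ if every point within distance $h$ of $\Sigma$ is at distance less than $h$ from $\g$.

\begin{lemma}\label{screen}
If $\g$ is $h$-dense along $\partial U$, and $x\in\g_U$ is at distance at least $2h$ from $\partial U$, then $\cell(x,\g)=\cell_U(x,\g)$.
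\end{lemma}

\begin{proof}
Let $y\in\cell(x,\g)$. The interior of $B(y,|y-x|)$ contains no point of $\g$. If this ball contained a point of $\partial U$, its radius would be at least $h$, so it would contain a ball of radius $h$ containing that point. The centre of the latter ball would contradict the density assumption. So $B(y,|y-x|)\subset U$, and $y\in\cell_U(x,\g)$.
\end{proof}

Let $k$ disjoint cubes of volume $v$ be given in $\La$. A \emph{completion} of $\g$ is obtained by adding one point to each of these cubes that $\g$ leaves empty.

\begin{lemma}\label{insert}
Let $F,G\ge0$ be measurable, with $F(\g)\le G(\g')$ for every completion $\g'$ of $\g$. Then $\int Fd\mu^z_\La\le(1+1/(zv))^k\int Gd\mu^z_\La$.
\end{lemma}

\begin{proof}
Fix the set of empty cubes, say $j$ of them, and average over the added points. The corresponding part of $\int Fd\mu_\La^z$ is at most $(zv)^{-j}$ times the integral of $G$ over the configurations with exactly one point in each of these $j$ cubes. It remains to sum over the sets of cubes.
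\end{proof}

\subsection{Scales and regions}

From now on, $c$ and $C$ are positive constants depending only on $d$ and $V$, which may change from line to line. We first fix a large integer $K$, depending on $d$, $V$ and $\delta$. Then $\theta$ is taken large, and finally $n$. Activities belong to $J=[1/4,2K]$. The symbol $o(1)$ refers to $\theta\to\infty$ at fixed $K$, uniformly in $z\in J$ and $n\ge n_0(\theta)$, and $o(n^d)$ means $o(1)n^d$.

Put $S=K^{2d+1}$. We use four lengths
$$r,\qquad \ell=Kr,\qquad L=K\ell,\qquad s=SL,$$
chosen so that $n/s$ is an integer and
\begin{equation}\label{scale}
\theta\le\ell^d\log\ell\le2\theta.
\end{equation}
In particular $r\to\infty$ and $s^d=o(\theta)$. We set
$$\sigma=K^{d-2}\theta,\qquad \tau=S^{d-1}\sigma.$$
The torus is divided into nested grids of cubes with these four sides. The $L$-cubes are called \emph{blocks} and the $s$-cubes \emph{boxes}. Two sets \emph{touch} if their closures meet. We ignore the null set of configurations with a point on a face of the grid.

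A block is \emph{empty} if it contains no point, \emph{full} if each of its $r$-cubes contains a point, and \emph{mixed} otherwise. The gas is labelled $-$ and the liquid $+$. The deviation of a block $b$ from each phase is measured by the following weights.
$$\begin{array}{c|ccc}
&\text{empty}&\text{full}&\text{mixed}\\\hline
w^-(b)&0&K&K^2\\
w^+(b)&K&0&K^2
\end{array}$$

A \emph{region} is a union $A$ of blocks. Let $\mathcal B(A)$ be the set of blocks, in $A$ or in $A^c$, which touch $\partial A$, and let $\Per(A)=\Card\mathcal B(A)=\Per(A^c)$. For $\vp\in\{-,+\}$, define
$$W^\vp_A=\sum_{b\in\mathcal B(A),\,b\subset A}w^\vp(b),\qquad
\Xi^\vp_z(A)=\int\exp\big(-\theta H_A-C_1\sigma W_A^\vp\big)\,d\mu^z_A.$$
The constant $C_1=C_1(d,V)$ is chosen in Proposition \ref{glue}. Note that $\Xi_z^\vp(\T)=Z_n(z)$.

\subsection{Gluing two regions}

Adding points lowers the energy of the existing cells, but the new cells may be large. The next lemma provides sets of points which can be added without this drawback. Put $\iota=\ell^{-4}$. An \emph{$h$-net} of a set is a maximal subset with mutual distances at least $h$.

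\begin{lemma}\label{droplet}
Let $dr\le u\le dL$. Every ball $B(o,u)$ contains a set $\Pi$ of at most $Cu^d$ points, called a droplet, with the following properties. Suppose that $\g$ has a point within distance $\iota$ of each point of $\Pi$.
\begin{itemize}
\item[(a)] Every point of $B(o,u)$ is at distance less than $\eta$ from $\g$.
\item[(b)] If moreover every point of $\partial B(o,3u)$ is within distance $u$ of $\g$, then every $x\in\g$ within distance $\iota$ of $\Pi$ has a cell of volume at most $a$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $o=0$, and define $\alpha$ by $\alpha^{d-1}=c_1u^{-d}$, with $c_1$ a small constant. Let $\Pi$ be the union of a $u\alpha$-net $\Pi_1$ of $\partial B(0,u)$ and an $\eta/4$-net $\Pi_2$ of $B(0,u-\eta/2)$. The bound on its cardinality and (a) are clear.

Note that $u\alpha=(c_1/u)^{1/(d-1)}$ tends to $0$. If $x$ is within $\iota$ of $\Pi_2$, every point of $\partial B(0,u)$ is therefore closer to $\g$ than to $x$. The cell of $x$ lies in $B(0,u)$, hence in $B(x,\eta)$ by (a).

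Now let $x$ be within $\iota$ of $x_0\in\Pi_1$, and let $y\in\cell(x,\g)$. By (a) and the hypothesis of (b), $u/2\le|y|\le3u$. Put $\hat y=uy/|y|$, and choose $x_1\in\Pi_1$ with $|\hat y-x_1|\le u\alpha$. We have $|y-x_0|\le|y-x_1|+2\iota$. Moreover, for $|x'|=u$,
$$|y-x'|^2=(|y|-u)^2+\frac{|y|}{u}\,|\hat y-x'|^2.$$
Hence $|\hat y-x_0|^2\le u^2\alpha^2+40u\iota\le4u^2\alpha^2$, because $u\alpha\ge c/u$ and $u^3\iota\to0$. So the cell lies in a cone with angular radius $C\alpha$ and height $3u$. Its volume is at most $C\alpha^{d-1}u^d$, which is at most $a$ for $c_1$ small.
\end{proof}

\begin{proposition}\label{glue}
The constant $C_1$ can be chosen so that, for every region $A$, every $z\in J$ and both signs $\vp$,
$$\Xi^\vp_z(A)\,\Xi^\vp_z(A^c)\le Z_n(z)\,e^{C\sigma\Per(A)}.$$
\end{proposition}

\begin{proof}
The left side is the integral of $\exp(-\theta(H_A+H_{A^c})-C_1\sigma W)$ with respect to $\mu_\T^z$, where $W=W_A^\vp+W^\vp_{A^c}$. Fix the state (empty, full or mixed) of each block of $\mathcal B(A)$. There are $3^{\Per(A)}$ choices, and each determines $W$.

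We shall construct a finite set $\Pi$, depending only on these states, made of droplets and of $g$ further points called \emph{guards}. Partition $\T$ into equal cubes with diameter between $\iota/2$ and $\iota$, and consider completions with respect to the cubes which meet $\Pi$. Their volume $v$ satisfies $\log(1+1/(zv))\le C\log\ell$. We will show that every completion $\g'$ of a configuration $\g$ with the given states satisfies
\begin{equation}\label{glue1}
H(\g')\le H_A(\g)+H_{A^c}(\g)+g,
\end{equation}
and that
\begin{equation}\label{glue2}
\theta g+\Card(\Pi)\log\Big(1+\frac1{zv}\Big)\le C\sigma\big(\Per(A)+W\big).
\end{equation}
We take for $C_1$ the constant in (\ref{glue2}). Lemma \ref{insert} and a sum over the states then give the result. We call the left side of (\ref{glue2}) the \emph{price}.

A droplet in $B(o,u)$ is \emph{guarded} if a $u/2$-net of $\partial B(o,3u)$ is included among the guards. The hypothesis of Lemma \ref{droplet}(b) then holds for $\g'$. By (\ref{scale}), a guarded droplet of radius $u\ge\ell$ has price at most $C(u/\ell)^d\theta$. The \emph{shell} of a block $b$ is the family of guarded droplets of radius $\ell$ centred on an $\ell/4$-net of $\partial b$. Their balls cover the $3\ell/4$-neighbourhood of $\partial b$, and their total price is at most $CK^{d-1}\theta=CK\sigma$.

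All droplets used below satisfy the hypothesis of Lemma \ref{droplet}(b). So the points of $\g'\setminus\g$ contribute at most $g$ to $H(\g')$. To prove (\ref{glue1}), it suffices to check that each $x\in\g_A$ is buried in $\g'$ or satisfies $\cell(x,\g')\subset\cell_A(x,\g)$. The argument for $A^c$ is identical.

\medskip\noindent\emph{Case $\vp=-$.} Use as guards an $L/10$-net of each block of $\mathcal B(A)$, at a price $C\theta\le C\sigma$ per block. Add the shell of each full block of $\mathcal B(A)$. For each mixed block of $\mathcal B(A)$, add a concentric guarded droplet of radius $dL$, at a price $CK^d\theta=CK^2\sigma$. This gives (\ref{glue2}).

The configuration $\g'$ is $L/2$-dense along $\partial A$. If $x\in\g_A$ lies in no block of $\mathcal B(A)$, it is at distance at least $L$ from $\partial A$, and Lemma \ref{screen} gives $\cell(x,\g')=\cell_A(x,\g')\subset\cell_A(x,\g)$. Suppose now that $x$ lies in $b\in\mathcal B(A)$. It is buried if $b$ is mixed, or if $b$ is full and $x$ is within $\ell/2$ of $\partial b$. In the remaining case $b$ is full and $\cell(x,\g)\subset B(x,dr)$. Since $2dr<\ell/2$, we get $\cell(x,\g')\subset\cell(x,\g)=\cell_A(x,\g)$.

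\medskip\noindent\emph{Case $\vp=+$.} Take an $r$-net of $\partial A$. It has at most $CK^{2d-2}\Per(A)$ points. For each of its points $o$ such that $B(o,3dr)$ touches only full blocks, use a droplet of radius $dr$ centred at $o$, \emph{without guards}. The hypothesis of Lemma \ref{droplet}(b) holds, because every point of a full block is within $\sqrt d\,r$ of $\g$. The price of these droplets is at most
$$CK^{2d-2}\Per(A)\,r^d\log\ell\le CK^{d-2}\theta\Per(A)=C\sigma\Per(A).$$
Add the shell of each block of $\mathcal B(A)$ which is not full. This gives (\ref{glue2}).

Every point of $\partial A$ is within $r$ of the centre of an unguarded droplet, or within $(3d+1)r\le\ell/4$ of the boundary of a block with a shell. So the balls of the droplets cover the $r/2$-neighbourhood of $\partial A$. The points of $\g$ within $r/4$ of $\partial A$ are therefore buried, and Lemma \ref{screen} with $h=r/8$ applies to the others.
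\end{proof}

\subsection{The entropy argument}

We write $\E_z$ for the expectation under $\bar P^z_n$. By stationarity, $\E_zw^\vp(b)$ does not depend on the block $b$.

\begin{proposition}\label{shape}
Let $z\in J$ and $\vp$ be such that $\E_zw^\vp(b)\le2$. Then, for every region $A$,
$$\big|\log\Xi^\vp_z(A)-p_n(z)|A|\big|\le C\sigma\Per(A).$$
\end{proposition}

\begin{proof}
Let $I(A)$ be the relative entropy of the law of $\g_A$ under $\bar P_n^z$ with respect to $\pi^z_A$. Shearer's inequality takes here the form
\begin{equation}\label{shearer}
I(A)\le\frac{|A|}{n^d}\,I(\T).
\end{equation}
We recall its proof. Order the blocks. Let $i(b)$ be the mean relative entropy, with respect to $\pi_b^z$, of the law of $\g_b$ given all the earlier blocks. The chain rule gives $I(\T)=\sum_bi(b)$. By convexity, conditioning on fewer blocks decreases each term, so $I(A')\le\sum_{b\subset A'}i(b)$ for every region $A'$. Averaging over the translates $A'$ of $A$ by the grid of blocks gives (\ref{shearer}).

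Truncation decreases the cells, so $\E_zH_A\le|A|n^{-d}\,\E_zH$. Moreover $I(\T)+\theta\E_zH=(z-p_n(z))n^d$. By Jensen's inequality,
\begin{align*}
\log\Xi^\vp_z(A)&\ge z|A|-I(A)-\theta\,\E_zH_A-C_1\sigma\,\E_zW^\vp_A\\
&\ge p_n(z)|A|-2C_1\sigma\Per(A).
\end{align*}
This is the lower bound. The upper bound follows from Proposition \ref{glue} and the lower bound for $A^c$.
\end{proof}

\section{Contours}\label{contours}

The error in Proposition \ref{shape} is of order $\tau$ per face of a box. We now show that an interface costs at least $cK^{1/d}\tau$ per box, and we deduce Theorem \ref{window}.

\subsection{The cost of a hole}

A hole costs either energy or entropy, and we count both together. A point of $\g$ is \emph{crowded} if another point of $\g$ lies within distance $\ell^{-1/d}$. Let $N^{\rm cr}(\g)$ be the number of crowded points, let $\kappa=1/(2+2\cdot3^d)$, and put
$$\Psi_U(\g)=\sum_{x\in\g_U}\Big(\theta V(|\cell(x,\g)|)+\kappa\log\ell\;\mathbf 1_{\{x\text{ is crowded}\}}\Big).$$
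For $u\in\{r,\ell\}$, a \emph{$u$-defect} is a pair of $u$-cubes with a common face, exactly one of which is empty.

\begin{lemma}\label{holes}
Let $U$ be a region and let $U'$ be its $L/2$-neighbourhood.
\begin{itemize}
\item[(a)] For $z\in J$, $\int\ell^{\kappa N^{\rm cr}}d\mu^z_U\le e^{2z|U|}$.
\item[(b)] If $U$ contains $k$ $u$-defects, then $\Psi_{U'}\ge ck(u/\ell)^d\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Number the points, and let $m$ be the number of those lying within $\ell^{-1/d}$ of an earlier one. The other crowded points have mutual distances larger than $\ell^{-1/d}$, and each is within $\ell^{-1/d}$ of one of these $m$ points. So $N^{\rm cr}\le(1+3^d)m$ and $\ell^{\kappa N^{\rm cr}}\le\ell^{m/2}$. Put $\lambda=\ell^{1/2}|B(0,\ell^{-1/d})|$, which tends to $0$. Integrating the points from the last to the first, we bound the integral by
$$\sum_{k\ge0}\frac{z^k}{k!}\prod_{j=0}^{k-1}(|U|+j\lambda)=(1-z\lambda)^{-|U|/\lambda}\le e^{2z|U|}.$$

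(b) Given a defect, consider the cube of side $u/2$ concentric with its empty cube. Each point $y$ of this smaller cube lies in the cell of some $x\in\g$ with $u/4\le|x-y|\le2\sqrt d\,u$. If one of these cells is large, it contributes at least $c\theta$ by {\bf H3}. Otherwise there are at least $(u/2)^d$ such points $x$. Let $h$ be the distance from one of them to its nearest neighbour. Its cell contains the convex hull of $B(x,h/2)$ and $y$, so $ch^{d-1}u\le1$. For large $\theta$ this implies $h\le\ell^{-1/d}$, and $x$ is crowded.

In both cases the points within $2\sqrt d\,u$ of the defect contribute at least $c(u/\ell)^d\theta$, by (\ref{scale}). They lie in $U'$, and each point is counted for at most $C$ defects.
\end{proof}

\subsection{Choice of the two activities}

Let $q(z)$ be the probability under $\bar P_n^z$ that a given block is full. For a box $Q$, let $\widetilde Q$ be the closed concentric cube of side $3s$.

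\begin{lemma}\label{apriori}
The following estimates hold under $\bar P^z_n$, for $z\in J$.
\begin{itemize}
\item[(a)] For a given box $Q$, with probability $1-o(1)$, the blocks of $\widetilde Q$ are all empty or all full.
\item[(b)] If $U$ is a random region with $\E_z|U|=o(n^d)$, then $\E_zN_U=o(n^d)$.
\item[(c)] $q(z)-o(1)\le\varphi(\bar P^z_n)\le\rho(\bar P^z_n)\le3zq(z)+o(1)$.
\item[(d)] There is $z_0=z_0(d,a)\ge2$ such that $q(z)\ge1-1/z-o(1)$ for $z\ge z_0$.
\end{itemize}
\end{lemma}

\begin{proof}
We use repeatedly Jensen's inequality in the form
\begin{equation}\label{jensen}
\E_zF\le\log\int e^{F-\theta H}d\mu_\T^z-p_n(z)n^d,
\end{equation}
where $H\ge0$ and $p_n\ge0$.

(a) By Lemma \ref{holes}(a), $\E_z\Psi_\T\le2zn^d$. By Lemma \ref{holes}(b) and stationarity, the mean number of $r$-defects in $\widetilde Q$ is at most $CK^{d+1}s^d/\theta=o(1)$. If there is none, the $r$-cubes of $\widetilde Q$ are all empty or all occupied.

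(b) For a fixed region $U$ and $t>0$, the integral of $\exp(tN_U-ze^t|U|)$ is at most $e^{zn^d}$. Summing over the $2^{(n/L)^d}$ regions, we obtain for a random $U$
$$t\,\E_zN_U\le ze^t\,\E_z|U|+(z+1)n^d.$$
Divide by $tn^d$, let $\theta\to\infty$ and then $t\to\infty$.

(c) The part of a cell which lies in full blocks is within $\sqrt d\,r$ of its nucleus. The mean number of large cells is at most $C\E_z\Psi_\T/\theta\le CKn^d/\theta$. So large cells cover a mean volume $o(n^d)$ of the full blocks, which proves the first inequality. For the last one, let $U_1$ be the union of the non-empty blocks and take $F=N_\T-3z|U_1|$. The integral of $e^F$ is a product of $(n/L)^d$ factors, each at most $2$. Finally $\E_z|U_1|=(q(z)+o(1))n^d$ by (a).

(d) Partition $\T$ into equal cubes with diameter between $\eta/4$ and $\eta/2$, and let $v$ be their volume. If they are all occupied, then $H=0$. So $p_n(z)\ge z+v^{-1}\log(1-e^{-zv})\ge z-1$ for $z\ge z_0$. Take $F=z|U_1^c|$ in (\ref{jensen}). Each block contributes a factor at most $2e^{zL^d}$ to the integral of $e^F$. Hence $z\,\E_z|U_1^c|\le(1+o(1))n^d$.
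\end{proof}

We may assume $K\ge z_0+1$. By (c), $q(1/4)=o(1)$. By (d), $q(z_0)>1/K$ and $q(2K)>1-1/K$. Since $q$ is continuous, we can define $z^-=z_n^-$ and $z^+=z_n^+$ as the smallest activities in $J$ such that
$$q(z^-)=\frac1K,\qquad q(z^+)=1-\frac1K.$$
Then $z^-<z^+$ and $z^-\le z_0$. For large $K$, Lemma \ref{apriori}(c) gives the first two inequalities of Theorem \ref{window}. It remains to bound
$$\Delta=\log(z^+/z^-).$$
By Lemma \ref{apriori}(a), $\E_{z^\vp}w^\vp(b)\le1+o(1)$. So Proposition \ref{shape} gives, for both signs and every region $A$,
\begin{equation}\label{ends}
\big|\log\Xi^\vp_{z^\vp}(A)-p_n(z^\vp)|A|\big|\le C\sigma\Per(A).
\end{equation}

The function $f(t)=\log\Xi^\vp_{z^+e^t}(A)$ is convex and non-decreasing, with $f(1)\le2eK|A|$ and $f(0)\ge-C\sigma\Per(A)$. Its slope on $t\le0$ is thus at most $2eK|A|+C\sigma\Per(A)$. The case $A=\T$ bounds the slope of $p_n$. Consequently, if $\Delta\le1$, then for both signs and all $z\in[z^-,z^+]$,
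\begin{equation}\label{between}
\big|\log\Xi^\vp_z(A)-p_n(z)|A|\big|\le C\sigma\Per(A)+CK\Delta|A|.
\end{equation}

\subsection{Cutting along contours}

A box $Q$ has \emph{sign} $\vp$ if $\sum_{b\subset\widetilde Q}w^\vp(b)\le S^d$. Since $w^-+w^+\ge K>2$, a box has at most one sign, and two boxes which touch cannot have opposite signs. A box without a sign is \emph{undecided}. The \emph{contours} are the connected components of the union of the cubes $\widetilde Q$ with $Q$ undecided.

\begin{lemma}\label{undecided}
If $Q$ is undecided and $U'$ is the $L/2$-neighbourhood of $\widetilde Q$, then $\Psi_{U'}\ge cK^{1/d}\tau$.
\end{lemma}

\begin{proof}
Every mixed block contains an $r$-defect. If $\widetilde Q$ has at least $S^d/(2K^2)$ mixed blocks, Lemma \ref{holes}(b) gives $\Psi_{U'}\ge cS^dK^{-d-2}\theta=cK\tau$.

Otherwise, $\widetilde Q$ has at least $S^d/(2K)$ full blocks and at least $S^d/(2K)$ empty blocks. The numbers of its occupied and of its empty $\ell$-cubes are then both at least $S^dK^{d-1}/2$. By the isoperimetric inequality in a discrete cube, it contains at least
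$$c\,(S^dK^{d-1})^{(d-1)/d}=c\,S^{d-1}K^{d-2+1/d}$$
$\ell$-defects. Lemma \ref{holes}(b) applies again.
\end{proof}

\begin{definition}
A splitting is a partition of $\T$ into three unions of boxes $(\G,D_-,D_+)$ such that $D_-$ and $D_+$ do not touch. Its size $m$ is the number of boxes of $\G$. A configuration realizes the splitting if $\G$ is a union of cubes $\widetilde Q$ with $Q$ undecided, and if every box of $D_\vp$ touching $\G$ has sign $\vp$.
\end{definition}

There are two splittings with $\G=\emptyset$. For a given $\G\ne\emptyset$ there are at most $2^{3^dm}$, since the labels of the boxes touching $\G$ determine all the others.

\begin{proposition}\label{cut}
Let $\mathcal E$ be the event that a given splitting of size $m$ is realized, and let $z,y_-,y_+\in J$. There are regions $A_\vp\subset D_\vp$, with $D_\vp\setminus A_\vp$ contained in the boxes touching $\G$, such that $\sigma\Per(A_\vp)\le C\tau m$ and
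$$\int_{\mathcal E}e^{-\theta H}\,d\big(\mu^z_\G\otimes\mu^{y_-}_{D_-}\otimes\mu^{y_+}_{D_+}\big)\le e^{-(cK^{1/d}-C)\tau m}\;\Xi^-_{y_-}(A_-)\,\Xi^+_{y_+}(A_+).$$
\end{proposition}

\begin{proof}
The case $m=0$ is trivial. For integers $1\le t\le S$, let $\G_t$ be the $tL$-neighbourhood of $\G$ for the supremum norm, and let $A^t_\vp=D_\vp\setminus\G_t$. The boundary of $A_\vp^t$ lies in that of $\G_t$, which is a union of $m$ cubes with side at most $3s$. So $\Per(A^t_\vp)\le CS^{d-1}m$.

For $t<S$, the blocks counted in $W^\vp_{A_\vp^t}$ lie in $\G_{t+1}\setminus\G_t$. These layers are disjoint and lie in the at most $3^dm$ boxes touching $\G$. On $\mathcal E$ we therefore have
$$\sum_{t=1}^{S-1}\big(W^-_{A^t_-}+W^+_{A^t_+}\big)\le3^dmS^d.$$
So some $t<S$, depending on $\g$, satisfies $\sigma(W^-_{A^t_-}+W^+_{A^t_+})\le C\tau m$.

The set $\G$ is a union of at least $m/3^d$ cubes $\widetilde Q$ with $Q$ undecided, and their neighbourhoods have bounded overlap. By Lemma \ref{undecided}, $\Psi_{\G'}\ge cK^{1/d}\tau m$, where $\G'$ is the $L/2$-neighbourhood of $\G$. A crowded point in $\G'$ remains crowded in $\g_{\G_t}$. For the above $t$, we obtain
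$$\theta H\ge\sum_\vp\big(\theta H_{A^t_\vp}+C_1\sigma W^\vp_{A^t_\vp}\big)+(cK^{1/d}-C)\tau m-\kappa N^{\rm cr}(\g_{\G_t})\log\ell.$$
For fixed $t$, the exponential of minus the right side factorizes over $A_-^t$, $A_+^t$ and $\G_t$. All activities are at most $2K$. So by Lemma \ref{holes}(a) the integral over $\G_t$ is at most $e^{4K|\G_t|}$, which is at most $e^{\tau m}$ since $s^d=o(\theta)$. We sum over the $S-1\le e^{\tau m}$ values of $t$, and take $A_\vp=A_\vp^t$ for the value giving the largest term.
\end{proof}

\subsection{Small contours}\label{smallc}

Fix $R\le n/100$. A contour is \emph{small} if its diameter is at most $R$, and \emph{big} otherwise. A small contour can be lifted to a compact connected subset of $\R^d$. Its \emph{hull} is its union with the bounded components of its complement, and has the same diameter.

We use the following classical fact (\cite{W}, Chapter II): for $d\ge2$, each component of the complement of a compact connected subset of $\R^d$ has a connected boundary. The boxes outside a contour which touch it all have a sign, and touching boxes have equal signs. Hence, in each component of the complement of a small contour, the boxes touching the contour have a common sign. Giving this label to the whole component, we see that each small contour is the set $\G$ of a realized splitting.

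We also associate one splitting to the family of all big contours. Let $\G$ be their union. Hulls are nested or disjoint as closed sets, and they do not meet $\G$. Give to all the boxes of a maximal hull the common sign of the boxes which touch it from outside. The remaining boxes outside $\G$ keep their own sign. Let $D_\vp$ be the union of the boxes now labelled $\vp$. Then $(\G,D_-,D_+)$ is a realized splitting, which we call the \emph{main splitting}.

\begin{lemma}\label{peierls}
Suppose that $\Delta R^d\le K$ and $z\in[z^-,z^+]$. The main splitting satisfies, uniformly in $R$,
\begin{align*}
\E_z|D_+|&=(q(z)+o(1))n^d,&\E_zN_{D_+}&\ge(q(z)-o(1))n^d,\\
\E_z|D_-|&=(1-q(z)+o(1))n^d,&\E_zN_{D_-}&=o(n^d).
\end{align*}
\end{lemma}

\begin{proof}
We first show that a given box lies in a hull with probability $o(1)$. There is no small contour unless $R\ge s$, so we may assume this. Then $\Delta\le1$.

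Consider the splitting of one small contour, with size $m$ and outer label $\vp$. Apply Proposition \ref{cut} with $y_-=y_+=z$. We have $A_{-\vp}\subset A_\vp^c$ and $|A_\vp^c|\le CR^d$. By Proposition \ref{glue}, then by (\ref{between}) and $p_n\ge0$,
$$\frac{\Xi_z^\vp(A_\vp)\,\Xi_z^{-\vp}(A_{-\vp})}{Z_n(z)}\le e^{C\tau m}\,\frac{\Xi_z^{-\vp}(A_{-\vp})}{\Xi_z^\vp(A^c_\vp)}\le e^{C\tau m+CK^2}.$$
For large $K$, and then large $\theta$, this splitting is thus realized with probability at most $e^{-\tau m}$. There are at most $C^m$ such splittings of size $m$ whose hull contains a given box, and $\sum_{m\ge1}C^me^{-\tau m}=o(1)$.

Call a box exceptional if it lies in a hull or in a contour, or if its blocks are neither all empty nor all full. By the above and Lemma \ref{apriori}(a), these boxes have mean total volume $o(n^d)$. By Lemma \ref{apriori}(b), they contain $o(n^d)$ points on average. Any other box lies in $D_+$ if its blocks are full, and in $D_-$ if they are empty. The four estimates follow, using $\E_zN_\T\ge(q(z)-o(1))n^d$ from Lemma \ref{apriori}(c).
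\end{proof}

\subsection{Proof of Theorem \ref{window}}

Let $\mathcal S_R$ be the set of splittings in which $\G$ is non-empty and all its components have diameter larger than $R$. Each component has at least $M=\max(1,R/(\sqrt d\,s))$ boxes. At most $C^m$ connected unions of $m$ boxes contain a given box. Summing independently over the components, we get
\begin{equation}\label{bigsum}
\sum_{\mathcal S_R}e^{-\tau m}\le\exp\big((n/s)^de^{-\tau M/2}\big)-1.
\end{equation}

Suppose now that $\Delta n^d>3K$, and choose $R=\Delta^{-1/d}$. For large $K$ we have $R\le n/100$, so Lemma \ref{peierls} applies. Since $s^{-d}\le C\Delta M^d$ and $\sup_{M\ge1}M^de^{-\tau M/2}=o(1)$, the exponent in (\ref{bigsum}) is $o(1)\Delta n^d$.

Put $p^\pm=p_n(z^\pm)$ and $\bar\rho=(p^+-p^-)/\Delta$. In terms of the main splitting, define
$$X^-=\Delta\big(N_{D_+}-\bar\rho\,|D_+|\big),\qquad X^+=\Delta\big(\bar\rho\,|D_-|-N_{D_-}\big).$$
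For a fixed splitting and either sign $\vp$, we have the identity of measures
$$\frac{e^{X^\vp}}{Z_n(z^\vp)}\,\mu_\T^{z^\vp}=e^{-p^\vp|\G|-p^-|D_-|-p^+|D_+|}\;\mu_\G^{z^\vp}\otimes\mu^{z^-}_{D_-}\otimes\mu^{z^+}_{D_+}.$$
On the right side, each phase has the activity at which (\ref{ends}) holds for it. By Proposition \ref{cut}, (\ref{ends}) and $p^\pm\ge0$, a splitting of size $m$ contributes at most $e^{-(cK^{1/d}-C)\tau m}\le e^{-\tau m}$ to $\E_{z^\vp}e^{X^\vp}$. We sum over $\mathcal S_R$ and the two trivial splittings. Jensen's inequality gives
\begin{equation}\label{final}
\E_{z^\vp}X^\vp\le\log2+o(1)\Delta n^d\qquad\text{for both signs }\vp.
\end{equation}

If $\bar\rho\le1/2$, Lemma \ref{peierls} and $q(z^-)=1/K$ give
$$\E_{z^-}X^-\ge\Big(\frac1{2K}-o(1)\Big)\Delta n^d.$$
If $\bar\rho>1/2$, the same lemma and $1-q(z^+)=1/K$ give the same lower bound for $\E_{z^+}X^+$. In both cases (\ref{final}) implies $\Delta n^d\le(2\log2+o(1))K$, which contradicts $\Delta n^d>3K$. Hence $\Delta\le3K/n^d$. \qed

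\appendix
\section{}

\subsection{Existence of the two phases.}

Steps 1 to 3 below hold for every $\theta\ge0$. Step 2 gives the existence part of Proposition \ref{unique}, and Step 4 proves Theorem \ref{main}.

\medskip\noindent\emph{Step 1: the pressure.} For a bounded $\La\subset\R^d$, define
$$Z^0_\La(z)=\int\exp\Big(-\theta\sum_{x\in\g}V(|\cell(x,\g)|)\Big)\mu^z_\La(d\g),\qquad Z^1_\La(z)=\int e^{-\theta H_\La}d\mu_\La^z.$$
In $Z^0_\La$ the cells are those of the finite set $\g$, and may be unbounded. By {\bf H1}, $Z^0_{\La_n}\le Z_n\le Z^1_{\La_n}$ for $\La_n=[0,n)^d$, and $Z^0$ is supermultiplicative over disjoint sets. Since $1\le Z^0_\La\le e^{z|\La|}$, the sequence $n^{-d}\log Z^0_{\La_n}(z)$ has a limit $p(z)$.

Apply Lemma \ref{insert} to the $O(n^{d-1})$ cubes of a grid with diameter $\eta/2$ which lie within $3\eta$ of $\partial\La_n$. In a completion, the points within $2\eta$ of $\partial\La_n$ are buried. Lemma \ref{screen} applies to the other original points, and each new point has energy at most $\theta$. Thus $Z^1_{\La_n}\le e^{O(n^{d-1})}Z^0_{\La'}$, for a cube $\La'$ of side $n+O(1)$. The three partition functions therefore have the same pressure $p$.

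\medskip\noindent\emph{Step 2: limits of periodic tessellations.} Let $z_n\to z>0$. The relative entropy of $\bar P_n^{z_n}$ with respect to $\pi_\T^{z_n}$ is at most $z_nn^d$. By superadditivity, the relative entropy of its restriction to a fixed cube stays bounded. So the local densities with respect to $\pi^z$, and the local numbers of points, are uniformly integrable. As in \cite{GZ}, a subsequence converges to a stationary $P$ on every local measurable function bounded by a multiple of $1+N_\La$, with $\La$ bounded. In particular the intensities converge, and $P$ satisfies (\ref{void}).

Let $F_u$ be the event that $\g$ is $u/10$-dense along the spheres $\partial B(0,2u)$ and $\partial B(0,3u)$. By (\ref{void}), its probability tends to $1$ as $u\to\infty$, under $P$ and, uniformly in $n>10u$, under $\bar P_n^{z_n}$. In particular $P$ is carried by $\Md$.

Let $\La\subset B(0,u)$. The event $F_u$ is local and does not depend on $\g_\La$. On $F_u$, Lemma \ref{screen} shows that the cells of the points outside $B(0,5u/2)$ do not depend on $\g_\La$, and that the other cells depend only on $\g_{B(0,3u)}$. So $E_\La$ is a local function on $F_u$. For $n>10u$, the same function gives $H(\g)-H(\g_{\T\setminus\La})$ on the torus. The Gibbs equation in $\La$, tested against a bounded local function times $\mathbf 1_{F_u}$, therefore holds for $\bar P^{z_n}_n$. It passes to the limit, since the kernels converge pointwise as $z_n\to z$ and the densities are uniformly integrable. Letting $u\to\infty$ shows that $P$ is a Gibbs measure with activity $z$.

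On $F_u$ the cell containing the origin is also determined locally, so $\varphi$ converges along the subsequence. Averaging $P$ over the orthogonal group preserves the Gibbs property, $\rho$ and $\varphi$.

\medskip\noindent\emph{Step 3: the possible intensities.} Let $P$ be a stationary Gibbs measure with activity $z$ and finite intensity. We claim that
\begin{equation}\label{tangent}
z\,p'(z-)\le\rho(P)\le z\,p'(z+).
\end{equation}
Let $Y_n$ be the number of points of $\g_{\La_n^c}$ whose cell can be changed by adding points in $\La_n$. Fix $t\in(0,1)$. By (\ref{void}), with probability tending to $1$, $\g_{\La_n^c}$ is $tn$-dense along the boundary of the $3tn$-neighbourhood of $\La_n$. By Lemma \ref{screen}, $Y_n$ then counts only points within $5tn$ of $\La_n$, whose mean number is at most $Ct\rho(P)n^d$. So $Y_n/n^d\to0$ in probability.

For every $y>0$, {\bf H1} gives
$$Z^0_{\La_n}(y)\le\int e^{-\theta E_{\La_n}(\g)}\mu^y_{\La_n}(d\g_{\La_n})\le e^{\theta Y_n}Z^1_{\La_n}(y).$$
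Hence, for every real $t$, $n^{-d}\log\E_P(e^{tN_{\La_n}}\mid\g_{\La_n^c})$ tends to $p(ze^t)-p(z)$ in probability. By the exponential Markov inequality, $N_{\La_n}/n^d$ lies in any given neighbourhood of $[zp'(z-),zp'(z+)]$ with probability tending to $1$. These variables are uniformly integrable by stationarity, which proves (\ref{tangent}).

\medskip\noindent\emph{Step 4: conclusion.} Let $z_c$ be a limit point of the activities $z_n^-$ of Theorem \ref{window}. Along the same subsequence, $z_n^+\to z_c$. Step 2 gives (i). The functions $p_n$ are convex in $\log z$. Their slope is at most $\delta$ below $z_n^-$ and at least $1-\delta$ above $z_n^+$. Passing to the limit gives (ii). Finally (iii) follows from (ii), convexity and (\ref{tangent}). \qed

\subsection{Uniqueness at large activity.}

We adapt the exchange argument of van den Berg \cite{vdB}. Let $\g$ and $\g'$ be independent samples of two Gibbs measures $P$ and $P'$ with the same parameters, and let $\La$ be bounded. Tile $\R^d$ by cubes of diameter $\eta/2$. Call a cube \emph{vacant} if it meets $\La$, or if it is empty for one of the two samples. Consider the union of the closed cubes within distance $5\eta$ of a vacant cube, and let $U$ be the union of its components which meet $\La$.

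By (\ref{void}), $k$ given cubes disjoint from $\La$ are all vacant with probability at most $(2\exp(-cze^{-\theta}))^k$, where $c=c(d,a)$. Counting paths shows that $U$ is almost surely bounded when $ze^{-\theta}\ge C_0$.

Exchange $\g_U$ and $\g'_U$. This preserves the set of vacant cubes, hence $U$. No cube within $4\eta$ of $\partial U$ is vacant. So, before and after the exchange, the points within $2\eta$ of $\partial U$ are buried. By Lemma \ref{screen}, the cell of any other point depends only on the configuration on its own side of $\partial U$. The exchange therefore preserves $E_U(\g)+E_U(\g')$. By the Gibbs equations in $U_0$, it preserves the restriction of $P\otimes P'$ to each of the countably many events $\{U=U_0\}$. Thus $\g_\La$ and $\g'_\La$ have the same law, and $P=P'$. \qed

\subsection{Slow convergence of the algorithm.}

We prove Theorem \ref{slow} by a bottleneck argument, as is done for the Potts model in \cite{BCT}. Choose $z\in[z^-,z^+]$ with $q(z)=1/2$, and take $R=n/100$. We now know that $\Delta n^d\le3K$. So Lemma \ref{peierls} applies, and the last term of (\ref{between}) is at most $CK^2$. By Proposition \ref{cut}, (\ref{between}) and (\ref{bigsum}),
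$$\bar P_n^z(\text{there is a big contour})\le e^{CK^2}\sum_{\mathcal S_R}e^{-\tau m}\le e^{-2c_\theta n}$$
for some $c_\theta>0$ and all large $n$. When there is no big contour, one of the events $\mathcal A_\vp=\{D_\vp=\T\}$ occurs. By Lemma \ref{peierls}, each of them has probability at least $1/3$.

Let us show that one step cannot lead from $\mathcal A_-$ to $\mathcal A_+$. On $\mathcal A_-$, let $Y$ be the union of the closed boxes lying in no hull. They all have sign $-$. The set $Y$ contains the boundary of each maximal hull, and this boundary is connected. So $Y$ is path-connected, and every point of $\T$ is within distance $R$ of $Y$. One step changes signs only inside two cubes $\widetilde Q$. Start from a point of $Y$ at distance more than $3R$ from both cubes, and follow a path in $Y$ until it reaches distance $2R$ from its starting point. This path lies in boxes whose sign is still $-$ after the step. But on $\mathcal A_+$ all boxes of sign $-$ lie in maximal hulls, which are disjoint closed sets of diameter at most $R$. So the new configuration is not in $\mathcal A_+$.

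Start the chain from $\bar P^z_n(\,\cdot\mid\mathcal A_-)$. Its law at any time has density at most $3$ with respect to $\bar P_n^z$. To reach $\mathcal A_+$, it must visit a configuration with a big contour. It therefore lies in $\mathcal A_+$ at time $k$ with probability at most $3ke^{-2c_\theta n}$. For $k\le e^{c_\theta n}$ and large $n$ this is at most $1/12$, whereas $\bar P_n^z(\mathcal A_+)\ge1/3$. \qed

\end{document}
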